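# Exactness of Conic Relaxations for Power Flow with Line Measurements: A Proof without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a power network in which all voltage magnitudes and the active flows on a connected spanning subgraph are known exactly. Zhang, Madani and Lavaei showed that the semidefinite programming (SDP) and second-order cone programming (SOCP) relaxations then recover the voltage vector, provided that the linear objective is supported on this subgraph and three angle conditions hold on each of its lines. Their proof constructs a dual certificate. This paper gives a short direct proof. The constraints confine each line variable to a chord of a disk, the true value is an endpoint of the chord, and the objective increases away from that endpoint. The argument treats both relaxations together and needs only two of the three angle conditions. For noisy data, we also shorten the proof of the same authors' error bound for the penalized SDP, which assumes a dual certificate and a sufficiently large least absolute value penalty.

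*Index Terms:* Power flow analysis, power system state estimation, convex relaxations, exact recovery.

## I. Introduction

Grid operators need the complex voltage at every bus, whereas most meters report quadratic functions of these voltages. Inverting such measurements is called the power flow (PF) problem when the data are exact, and power system state estimation (PSSE) when they are noisy. Both problems are nonconvex, so it matters when a convex relaxation returns the right answer.

### A. Power Flow Analysis

Madani, Lavaei and Baldick [3] proposed solving the PF equations through an SDP with a designed linear objective. Zhang, Madani and Lavaei [1], [2] proved the exact recovery theorem for line measurements that is the subject of this paper. Theirs is the only proof known to us. As presented in [2], which is our basis for comparison, it has five stages:

1. Pass to the dual SDP, and reduce recovery to the existence of a certificate.
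2. Split the dual matrix into one block per line.
3. Solve for multipliers that make every block annihilate the voltage vector.
4. Deduce from the angle conditions that the blocks are positive semidefinite.
5. Show by connectivity that their sum has a one-dimensional null space.

The ideas closest to ours come from optimal power flow on trees. Bose et al. [4] and Sojoudi and Lavaei [5] showed that a relaxation on a tree has the correct optimal value if the coefficients on each edge lie in a half-plane; see also [6, Theorem 1]. The primal proof of that result moves each edge variable along a straight line to the boundary of its disk, and we borrow this geometry. Lavaei, Tse and Zhang [7] separate the lines of a tree by fixing the voltage magnitudes. Low [6, Sec. III-B] explains a two-bus example through a cost that is monotone on a segment. These results concern trees, whereas the theorem of [1] allows cycles and identifies the minimizer with a prescribed voltage vector.

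The last step of our proof is the known fact that a positive semidefinite matrix is determined by nonzero rank-one data on the diagonal and on a connected graph; see, e.g., Demanet and Jugnon [8]. We include its proof.

### B. Power System State Estimation

For noisy data, [1] and [2] bound the error of a penalized SDP in terms of the second smallest eigenvalue of a certificate matrix. Spectral gap bounds of a similar kind appear in [8]. The recent work [9] gives guarantees for a different, spectral estimator, which uses active and reactive measurements in pairs.

### C. Contributions

The main contribution is the proof in Section III of [1, Theorem 1], which comprises Theorems 1 and 2 of [2]. Stages 1–4 above are replaced by finding the sign of one real number per line. Of stage 5, only the use of connectivity remains. No dual problem or multiplier appears, and the third angle condition of [1] is dropped.

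Section IV shows that bypassing the certificate costs nothing in the noisy case. A certificate can be written down directly. The error bound of [2, Theorem 3] then follows with the same constant, without the block decomposition and Schur complement used there. None of our proofs relies on a cited result.

### D. Notations

We write $\mathrm j$ for the imaginary unit, $\bar x$ for the conjugate of a scalar, and $(\cdot)^*$ for the conjugate transpose. The set of $n\times n$ Hermitian matrices is $\mathbb H^n$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Angles are taken modulo $360^\circ$, and a condition on $\angle x$ presupposes $x\ne0$.

## II. Preliminaries

### A. System Modeling

The network has buses $\mathcal N=\{1,\dots,n\}$, with $n\ge2$, and voltage vector $\mathbf v\in\mathbb C^n$. Let $\mathcal G'=(\mathcal N,\mathcal L')$ be a simple subgraph on whose lines the active flow is measured. Each line of $\mathcal L'$ is listed once, as $(s,t)$, where $s$ is the metered end. Any further meters count as additional measurements (Corollary 1).

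For a line with admittance $y_{st}$, the flow is $p_{st}=\operatorname{Tr}(\mathbf Y_{st}\mathbf v\mathbf v^*)$, where $\mathbf Y_{st}\in\mathbb H^n$ is defined by

$$
\operatorname{Tr}(\mathbf Y_{st}\mathbf X)=c_{st}X_{ss}-\operatorname{Re}(\bar y_{st}X_{st}),\qquad \mathbf X\in\mathbb H^n. \tag{1}
$$

Thus its only nonzero off-diagonal entries are $-y_{st}/2$ in position $(s,t)$ and the conjugate in position $(t,s)$. For a series admittance, $c_{st}=\operatorname{Re}y_{st}$. We allow any real $c_{st}$, which accommodates shunt elements.

### B. Convex Relaxation of Power Flow Equations

Given $\mathbf M_0\in\mathbb H^n$, the SDP relaxation is

$$
\begin{aligned}
\underset{\mathbf X\in\mathbb H^n}{\text{minimize}}\quad&\operatorname{Tr}(\mathbf M_0\mathbf X)\\
\text{subject to}\quad&X_{kk}=|v_k|^2,&&k\in\mathcal N,\\
&\operatorname{Tr}(\mathbf Y_{st}\mathbf X)=p_{st},&&(s,t)\in\mathcal L',\\
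&\mathbf X\succeq\mathbf 0.
\end{aligned}\tag{2}
$$

The SOCP relaxation requires only the $2\times2$ principal submatrices on the lines of $\mathcal L'$ to be positive semidefinite. Since the diagonal is fixed, this amounts to replacing $\mathbf X\succeq\mathbf 0$ by

$$
|X_{st}|\le|v_s||v_t|,\qquad(s,t)\in\mathcal L'. \tag{3}
$$

The matrix $\mathbf v\mathbf v^*$ is feasible for the SDP, and every feasible point of the SDP is feasible for the SOCP.

**Definition 1.** The SDP *recovers* $\mathbf v$ if $\mathbf v\mathbf v^*$ is its only minimizer. The SOCP *recovers* $\mathbf v$ if $\mathbf v\mathbf v^*$ is a minimizer and every minimizer agrees with it on the diagonal and on $\mathcal L'$.

When $\mathcal G'$ is connected and no voltage vanishes, these entries determine $\mathbf v$ once a reference angle is fixed.

## III. Exact Recovery of Power Flow Solution

**Assumption 1.** The graph $\mathcal G'$ is connected, and the off-diagonal entries of $\mathbf M_0$ vanish outside its edges. For every $(s,t)\in\mathcal L'$,

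$$
0<(\angle v_s-\angle v_t)-\angle y_{st}<180^\circ,\qquad -180^\circ<\angle M_{0;st}-\angle y_{st}<0 .
$$

Equivalently, the two angle conditions read

$$
\operatorname{Im}(v_s\bar v_t\bar y_{st})>0, \tag{4a}
$$

$$
\operatorname{Im}(\overline{M_{0;st}}\,y_{st})>0. \tag{4b}
$$

This is Assumption 1 of [1] without its third angle condition, $(\angle v_s-\angle v_t)-\angle M_{0;st}\notin\{0,180^\circ\}$. The graph $\mathcal G'$ may contain cycles. Every bus lies on one of its lines, so (4a) implies that every $v_k$ is nonzero.

**Theorem 1.** *Under Assumption 1, each of the SDP and SOCP relaxations recovers $\mathbf v$.*

*Proof.* Let $\mathbf X$ be feasible for either relaxation, and let $(s,t)\in\mathcal L'$. The matrices $\mathbf X$ and $\mathbf v\mathbf v^*$ have the same diagonal and the same flows. By (1), $\bar y_{st}(X_{st}-v_s\bar v_t)$ is therefore purely imaginary, that is,

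$$
X_{st}=v_s\bar v_t-\mathrm j\,\tau_{st}\,y_{st}\qquad\text{for some }\tau_{st}\in\mathbb R. \tag{5}
$$

Substituting (5) into (3) and squaring gives

$$
\tau_{st}^2|y_{st}|^2\le2\tau_{st}\operatorname{Im}(v_s\bar v_t\bar y_{st}), \tag{6}
$$

so $\tau_{st}\ge0$ by (4a). Substituting (5) into the objective gives

$$
\operatorname{Tr}\big(\mathbf M_0(\mathbf X-\mathbf v\mathbf v^*)\big)
=2\sum_{(s,t)\in\mathcal L'}\operatorname{Re}\big(\overline{M_{0;st}}\,(X_{st}-v_s\bar v_t)\big)
=2\sum_{(s,t)\in\mathcal L'}\tau_{st}\operatorname{Im}(\overline{M_{0;st}}\,y_{st}). \tag{7}
$$

By (4b), this is nonnegative, and it is zero only if every $\tau_{st}$ is zero. Hence $\mathbf v\mathbf v^*$ minimizes both relaxations, and every minimizer agrees with it on the diagonal and on $\mathcal L'$. This proves the SOCP statement.

For a minimizer of the SDP, write $\mathbf X=\mathbf R\mathbf R^*$ and let $\mathbf u_k$ be the $k$-th row of $\mathbf R$ divided by $v_k$. Then $X_{k\ell}=v_k\bar v_\ell\,\mathbf u_k\mathbf u_\ell^*$ for all $k,\ell$. The $\mathbf u_k$ are thus unit vectors, and on each line of $\mathcal L'$ we have $\mathbf u_s\mathbf u_t^*=1$, which forces $\mathbf u_s=\mathbf u_t$. Since $\mathcal G'$ is connected, all the $\mathbf u_k$ coincide, and $\mathbf X=\mathbf v\mathbf v^*$. ∎

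Geometrically, (3) is a disk and (5) is a straight line, so $X_{st}$ ranges over a chord. Its endpoints are the two solutions of the flow equation on that line. Condition (4a) says which endpoint is the true one, and (4b) makes that endpoint the cheapest point of the chord. Cycles cause no difficulty because the single feasible matrix $\mathbf v\mathbf v^*$ attains the minimum on all chords at once.

**Corollary 1.** *Under Assumption 1, both relaxations still recover $\mathbf v$ after any constraints satisfied by $\mathbf v\mathbf v^*$ are added. This includes further noiseless injection or line measurements.*

*Proof.* The feasible sets can only shrink, and they still contain $\mathbf v\mathbf v^*$. The optimal value is therefore unchanged, and no new minimizer appears. ∎

### Three-Bus Example

Take a lossless triangle with $y_{st}=-\mathrm j$ and $M_{0;st}=-1$ on all three lines, and let $\mathbf v=(1,1,1)^\top$. Then (5) and (6) read $X_{st}=1-\tau_{st}$ and $0\le\tau_{st}\le2$. The excess cost (7) is $2\sum\tau_{st}$, so the all-ones matrix is the unique minimizer. This flat voltage profile satisfies Assumption 1 but violates the third angle condition of [1]. Theorem 1 therefore has strictly weaker hypotheses than the original.

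## IV. Convexification of State Estimation Problem

Suppose now that the data are $z_i=\mathbf v^*\mathbf M_i\mathbf v+\eta_i$ for $i=1,\dots,m$, with $\mathbf M_i\in\mathbb H^n$ and real noise $\eta_i$. For weights $\sigma_i>0$, let $f(\boldsymbol\nu)=\sum_i|\nu_i|/\sigma_i$. The penalized SDP of [1], with parameter $\rho>0$, is

$$
\begin{aligned}
\underset{\mathbf X\succeq\mathbf 0,\ \boldsymbol\nu\in\mathbb R^m}{\text{minimize}}\quad&\rho f(\boldsymbol\nu)+\operatorname{Tr}(\mathbf M_0\mathbf X)\\
\text{subject to}\quad&\operatorname{Tr}(\mathbf M_i\mathbf X)+\nu_i=z_i,\qquad i=1,\dots,m.
\end{aligned}\tag{8}
$$

Certificates played no part in Section III. They enter here because the error bound is stated in terms of one.

**Definition 2** ([1]). A vector $\boldsymbol\mu\in\mathbb R^m$ is a *dual certificate* for $\mathbf v\neq\mathbf 0$ if $\mathbf H=\mathbf M_0+\sum_i\mu_i\mathbf M_i$ is positive semidefinite and its null space is spanned by $\mathbf v$.

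**Lemma 1.** *Suppose that Assumption 1 holds and that the measured quantities include those in (2). Then a dual certificate for $\mathbf v$ exists.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *Let $\boldsymbol\mu$ be any dual certificate for $\mathbf v$, let $\lambda>0$ be the second smallest eigenvalue of $\mathbf H$, and let $\rho\ge\max_i|\sigma_i\mu_i|$. If $(\mathbf X,\boldsymbol\nu)$ minimizes (8) and $\beta=\operatorname{Tr}(\mathbf X)/\|\mathbf v\|^2$, then*

$$
\|\mathbf X-\beta\mathbf v\mathbf v^*\|_F^2\le\frac{4\rho f(\boldsymbol\eta)}{\lambda}\operatorname{Tr}(\mathbf X). \tag{9}
$$

*In particular, if $\mathbf X\ne\mathbf 0$, so that the following ratio is defined, then $\beta>0$ and*

$$
\frac{\|\mathbf X-\beta\mathbf v\mathbf v^*\|_F}{\sqrt{n\operatorname{Tr}(\mathbf X)}}\le2\sqrt{\frac{\rho f(\boldsymbol\eta)}{n\lambda}} .
$$

*Proof.* See Appendix B. ∎

## V. Conclusions

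With exact voltage magnitudes and active line flows, each metered line leaves one real degree of freedom in the relaxations. Under Assumption 1, the conic constraint makes it nonnegative and the objective drives it to zero. Together with connectivity, this proves the recovery theorem of Zhang, Madani and Lavaei for radial and meshed measurement graphs, with one hypothesis fewer.

## Appendix

### A. Proof of Lemma 1

The matrix below is a sum of rank-one line terms, as in [2], and is a weighted form of the Laplacian in [8]. The only simplification is that its multipliers are read off as coordinates.

By (4a), the numbers $v_s\bar v_t$ and $y_{st}$ form a basis of $\mathbb C$ over $\mathbb R$. Write

$$
M_{0;st}=-a_{st}\,v_s\bar v_t+b_{st}\,y_{st},\qquad a_{st},b_{st}\in\mathbb R .
$$

Multiplying by $\bar y_{st}$ and taking imaginary parts gives

$$
a_{st}=\frac{\operatorname{Im}(\overline{M_{0;st}}\,y_{st})}{\operatorname{Im}(v_s\bar v_t\bar y_{st})}>0 .
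$$

Give the flow on $(s,t)$ the multiplier $2b_{st}$, and give all measurements outside (2) the multiplier zero. Then $H_{st}=-a_{st}v_s\bar v_t$ on $\mathcal L'$, and the off-diagonal entries outside the edges of $\mathcal G'$ vanish. The multipliers of the voltage magnitudes can produce any real diagonal. Choose them so that

$$
\mathbf x^*\mathbf H\mathbf x=\sum_{(s,t)\in\mathcal L'}a_{st}\,|v_tx_s-v_sx_t|^2\qquad\text{for all }\mathbf x\in\mathbb C^n,
$$

which is possible because the cross terms already agree. This form is nonnegative. By connectivity, it vanishes exactly when $x_k/v_k$ is independent of $k$. ∎

The third angle condition of [1] is equivalent to $b_{st}\neq0$. It excludes only a zero line multiplier, which does no harm.

### B. Proof of Theorem 2

The first step follows [2]. Since $\mathbf H\mathbf v=\mathbf 0$, the pair $(\mathbf v\mathbf v^*,\boldsymbol\eta)$ is feasible for (8), and $|\mu_i|\le\rho/\sigma_i$, we have

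$$
\begin{aligned}
\operatorname{Tr}(\mathbf H\mathbf X)&=\operatorname{Tr}\big(\mathbf M_0(\mathbf X-\mathbf v\mathbf v^*)\big)+\sum_i\mu_i(\eta_i-\nu_i)\\
&\le\rho\big(f(\boldsymbol\eta)-f(\boldsymbol\nu)\big)+\rho\big(f(\boldsymbol\eta)+f(\boldsymbol\nu)\big)=2\rho f(\boldsymbol\eta).
\end{aligned}
$$

With our choice of $\beta$, the rest is a standard expansion of a square. Put $T=\operatorname{Tr}(\mathbf X)$ and $\mathbf P=\mathbf v\mathbf v^*/\|\mathbf v\|^2$, so that $\beta\mathbf v\mathbf v^*=T\mathbf P$. Since $\mathbf X\succeq\mathbf 0$, we have $\|\mathbf X\|_F\le T$. Also $\mathbf H\succeq\lambda(\mathbf I-\mathbf P)$ by the definition of $\lambda$. Hence

$$
\|\mathbf X-T\mathbf P\|_F^2=\|\mathbf X\|_F^2-2T\operatorname{Tr}(\mathbf P\mathbf X)+T^2\le2T\operatorname{Tr}\big((\mathbf I-\mathbf P)\mathbf X\big)\le\frac{2T}{\lambda}\operatorname{Tr}(\mathbf H\mathbf X).
$$

The two displays give (9). If $T>0$, dividing (9) by $nT$ and taking square roots gives the second claim. ∎

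## References

[1] Y. Zhang, R. Madani, and J. Lavaei, "Conic relaxations for power system state estimation with line measurements," *IEEE Trans. Control Netw. Syst.*, 2018. arXiv:1704.00133.

[2] Y. Zhang, "Power system state estimation via conic relaxations: Algorithms and performance," presentation slides, University of California, Santa Cruz. Joint work with R. Madani and J. Lavaei.

[3] R. Madani, J. Lavaei, and R. Baldick, "Convexification of power flow problem over arbitrary networks," in *Proc. IEEE Conf. Decision and Control*, 2015.

[4] S. Bose, D. F. Gayme, K. M. Chandy, and S. H. Low, "Quadratically constrained quadratic programs on acyclic graphs with application to power flow," *IEEE Trans. Control Netw. Syst.*, 2015.

[5] S. Sojoudi and J. Lavaei, "Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure," *SIAM J. Optim.*, 2014.

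[6] S. H. Low, "Convex relaxation of optimal power flow, Part II: Exactness," *IEEE Trans. Control Netw. Syst.*, 2014. Extended version: arXiv:1405.0814.

[7] J. Lavaei, D. Tse, and B. Zhang, "Geometry of power flows and optimization in distribution networks," *IEEE Trans. Power Syst.*, 2014. arXiv:1204.4419.

[8] L. Demanet and V. Jugnon, "Convex recovery from interferometric measurements," *IEEE Trans. Comput. Imaging*, 2017. arXiv:1307.6864.

[9] I. Guzel, A. D. McRae, and R. Y. Zhang, "Spectral initialization and certification for power system angle estimation," arXiv:2607.06762, 2026.
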